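# The Price of Least-Squares Gains in Deadbeat Robust Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deadbeat Robust Model Predictive Control (DRMPC) cancels each predicted disturbance within $M$ steps and tightens the constraints accordingly. The cancelling gains are usually not unique, and least squares has been suggested for selecting them. This paper asks how much more uncertainty the best gains with the same $M$ can tolerate, assuming symmetric constraint and disturbance sets. For time-invariant systems with $n$ states, $m\le n/2$ inputs and box constraints on the inputs only, the worst-case factor is of order $mn\log(n/m)$. It is asymptotic to $\frac2\pi mn\log(n/m)$ as $n/m\to\infty$. An upper bound independent of $M$ also holds with state constraints, provided that the least-squares cost includes them. For linear parameter-varying (LPV) systems no such bound exists. With one constrained input, the factor is $O(\sqrt{nM}\log 2M)$, and examples reach order $\sqrt{nM}$.

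**Index Terms.** Model Predictive Control, deadbeat control, constraint tightening, minimum-energy control, Lebesgue constants

## I. Introduction

DRMPC is a robust predictive controller that needs no robust invariant terminal set [2]. Schildbach and Abbas [1] parameterize it by $M$ disturbance feedback gains and extend it to LPV systems. The gains solve a linear equation system, which makes the design practical even for hundreds of states [3]. This system is usually underdetermined, and more so if $M$ is increased. Both [1, Sec. III-A] and [3, Rem. 12] name least squares as a way to select a solution.

The selection determines how much uncertainty the controller tolerates. The tightening is an $\ell^1$-type norm of the gains, and its minimization is a linear program that involves the disturbance set, cf. [4]. The question is how much can be gained by solving this program. For one constrained input, the Cauchy–Schwarz inequality limits the gain to a factor $\sqrt M$. To our knowledge, no bound independent of $M$ is available.

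The closest earlier result is due to Boyd and Doyle [5]. The peak gain of a stable scalar filter of order $n$ is at most $2n+1$ times its $H_\infty$ norm, and widely separated poles make this sharp. Applied twice, it gives $O(n^2)$ for a single-input, infinite-horizon version of our question. It does not apply directly to a finite horizon with a terminal constraint. Pointwise estimates for exponential sums [6], [7] do apply, but the bounds obtained by summing them grow with $M$. In approximation theory, the analogous uniformity question for splines was de Boor's conjecture, proved by Shadrin [8].

The contributions, all for symmetric constraint and disturbance sets, are the following.

1. An upper bound for time-invariant systems that is independent of $M$ and of the system matrices (Theorem 8).
2. A construction that matches it under input box constraints, including the leading constant $2/\pi$ (Theorem 12). This also gives the sharp factor by which single-input minimum-energy control can exceed the minimum fuel or peak amplitude (Corollary 13).
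3. Bounds for input-constrained LPV systems that grow like $\sqrt M$, up to a logarithm (Theorems 16 and 17).

The main tool is an exact sum rule for finite-horizon trajectories (Lemma 6). It allows Landau's method for partial sums of bounded analytic functions [9] to be used on a finite horizon.

## II. Background

### A. Terminology and Notation

The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean and Frobenius norms, $e_i$ is a unit vector, and $\log$ is the natural logarithm. For a row vector $v$, let $|v|_{\mathbb D}\triangleq\max_{d\in\mathbb D}|vd|$. Discrete time intervals consist of integers. For an operator $P$ on vector sequences, $P(s,t)$ is the block from time $t$ to time $s$, with entries $P_{il}(s,t)$. All projectors are orthogonal.

### B. Control System

In the *Robust Case* of [1], parametric uncertainty is lumped into an additive term:
$$x_{k+1}=Ax_k+Bu_k+d_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\quad d_k\in\mathbb D .$$

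**Assumption 1 (system and sets).**
(a) The matrix $[A^{M-1}B,\dots,AB,B]$ has rank $n$. The horizon $M$ need not be minimal.
(b) The set $\mathbb D=-\mathbb D$ is a polytope.
(c) The constraints are $\|Cx+Eu\|_\infty\le1$, where $E\in\mathbb R^{q\times m}$ has rank $m$.

The special case $C=0$, $E=I_m$ is called the *input box*.

### C. Deadbeat Policies and Their Tightening

Gains $K=(K_0,\dots,K_{M-1})$ form a *deadbeat policy* if the recursion $\Phi_0=I$, $\Phi_{s+1}=A\Phi_s+BK_s$ ends with $\Phi_M=0$. The *response* of the policy is $Z_s\triangleq C\Phi_s+EK_s$. From prediction step $M$ on, DRMPC tightens constraint $i$ by $\sum_s|e_i^\top Z_s|_{\mathbb D}$. Let
$$\tau(K)\triangleq\max_i\sum_{s=0}^{M-1}|e_i^\top Z_s|_{\mathbb D}.$$
For a prediction horizon $N>M$, the origin is feasible if $\tau(K)\le1$, and a tightened set is empty otherwise. Thus $1/\tau(K)$ is the largest multiple of $\mathbb D$ that the controller tolerates.

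**Definition 2 (least-squares policy and loss).** The policy $K^{\rm ls}$ minimizes $\sum_s\|Z_s\|_F^2$ among deadbeat policies. Its *loss* $\Lambda$ is the smallest constant such that $\tau(K^{\rm ls})\le\Lambda\,\tau(K)$ for every $\mathbb D$ and every deadbeat policy $K$ with the same $M$.

For the input box, $K^{\rm ls}$ is the minimum-norm solution of the equation system in [1].

## III. Upper Bound for the Robust Case

### A. Reduction to a Projector

For a finite interval $J$, let $T_J$ consist of the sequences $(Cx_s+Eu_s)_{s\in J}$ along undisturbed trajectories, extended by zero to $\mathbb Z$. Let $V_J$ be the subspace obtained from trajectories with $x_{\min J}=x_{\max J+1}=0$. Put $\nu=n$ if $C=0$, and $\nu=2n$ otherwise. Assumption 1 gives two properties.

- **(P1)** Shifting $J$ shifts both spaces. If $J\subseteq J'$, then $V_J\subseteq V_{J'}$, and restriction to $J$ maps $T_{J'}$ into $T_J$.
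- **(P2)** $\dim T_J\le m|J|+\nu-n$ and $m|J|-n\le\dim V_J\le m|J|$. Moreover, $\dim V_J=m|J|-n$ if $|J|\ge M$.

Let $P_J$ be the projector onto $V_J$, and let $P_{\mathbb Z}$ be its strong limit as $J$ increases to $\mathbb Z$. The limit commutes with the shift. Write
$$P\triangleq P_{[0,M-1]},\qquad Q\triangleq P_{\mathbb Z}-P,\qquad \Pi\triangleq I-P\ \text{ on }[0,M-1].$$
All three are projectors.

**Lemma 3 (reduction).** It holds that
$$\Lambda\le\mu\triangleq\max_i\sum_{l=1}^q\max_t\sum_{s=0}^{M-1}|\Pi_{il}(s,t)|.$$

*Proof:* The responses of all deadbeat policies arise from any one of them, $Z$, by adding elements of $V_{[0,M-1]}$ to its columns. Hence $Z^{\rm ls}=\Pi Z$, that is, $e_i^\top Z_s^{\rm ls}=\sum_{l,t}\Pi_{il}(s,t)\,e_l^\top Z_t$. Apply $|\cdot|_{\mathbb D}$ and sum over $s$. □

### B. Structure of the Projector

The first estimate is a finite version of the Hankel argument in [5].

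**Lemma 4 (Hankel bound).** Let $p_1,\dots,p_L\in\mathbb R$. Suppose that the matrix $H=(p_{a+b-1})$ with $\lceil L/2\rceil$ rows and $\lfloor L/2\rfloor+1$ columns has rank at most $r$. Then $\sum_h|p_h|$ is at most $2r$ times the spectral norm of $H$, and
$$\sum_h|p_h|\le2\sqrt r\,\Big(\sum_h\min\{h,L+1-h\}\,p_h^2\Big)^{1/2}.$$

*Proof:* Every $p_h$ lies on the diagonal or the first superdiagonal. The absolute sum along either is at most the sum of the singular values, of which at most $r$ are nonzero. For the second claim, bound this sum by $\sqrt r\|H\|_F$ and note that $p_h$ occurs at most $\min\{h,L+1-h\}$ times. □

The next proof averages over shifted windows, as in [7, Sec. 2].

**Lemma 5 (interior bound).** Let $0\le t<M$ and $L_t\triangleq\min\{t+1,M-t\}$. Then $\operatorname{tr}Q(t,t)\le n/L_t$. For every $S\subseteq[0,M-1]$,
$$\sum_{s\in S}|\Pi_{il}(s,t)|\le4n+2+\sqrt{n|S|/L_t}.\tag{1}$$

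*Proof:* All but $2L$ points $s\in J$ satisfy $[s-L,s+L]\subseteq J$. Therefore
$$m|J|\ge\operatorname{tr}P_J\ge(|J|-2L)\operatorname{tr}P_{[-L,L]}(0,0).$$
Letting $|J|\to\infty$ and then $L\to\infty$ gives $\operatorname{tr}P_{\mathbb Z}(0,0)\le m$. By (P2),
$$\sum_{s\in J}\operatorname{tr}(P_{\mathbb Z}-P_J)(s,s)\le n.$$
Each of the $L_t$ intervals $J\ni t$ of length $L_t$ lies in $[0,M-1]$, so $Q\preceq P_{\mathbb Z}-P_J$. Summing over these intervals and using shift invariance gives $L_t\operatorname{tr}Q(t,t)\le n$.

For $L\ge M$, the projector $P_{[-L,L]}-P_{[-L,0]}-P_{[1,L]}$ has rank $n$. Its block from times $\le0$ to times $\ge1$ equals that of $P_{[-L,L]}$. In the limit, every finite Hankel matrix formed from $p_h=P_{\mathbb Z,il}(h,0)$, $h\ge1$, has rank at most $n$ and spectral norm at most one. Lemma 4 and the symmetry of $P_{\mathbb Z}$ give $\sum_{s\in\mathbb Z}|P_{\mathbb Z,il}(s,t)|\le4n+1$.

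Finally, $\Pi=I-P_{\mathbb Z}+Q$ on $[0,M-1]$, and $\sum_sQ_{il}(s,t)^2\le Q_{ll}(t,t)$. The Cauchy–Schwarz inequality yields (1). □

Bound (1) is insufficient near the ends of the horizon. There we use a displacement identity of Christoffel–Darboux type, cf. [10], together with its first moment.

**Lemma 6 (sum rule).** There are $F_s,G_s\in\mathbb R^{q\times m}$, zero outside $[0,M]$, such that
$$P(t+h,t)=\sum_{r=0}^t\big(F_{r+h}F_r^\top-G_{r+h}G_r^\top\big)\qquad(t,h\ge0),\tag{2}$$
$$\sum_s s\|F_s\|_F^2+\sum_s(M-s)\|G_s\|_F^2=n.\tag{3}$$

*Proof:* Both $V_{[1,M]}$ and $V_{[0,M-1]}$ have codimension $m$ in $V_{[0,M]}$. Let the columns of $F$ and $G$ be orthonormal bases of the respective orthogonal complements. Writing $P_{[0,M]}$ in two ways gives
$$P(s,t)-P(s-1,t-1)=F_sF_t^\top-G_sG_t^\top.$$
Telescoping yields (2). Next, set $t=s$, take traces, multiply by $s$ and sum:
$$\sum_s s\big(\|F_s\|_F^2-\|G_s\|_F^2\big)=-\operatorname{tr}P=n-mM.$$
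Adding $M\sum_s\|G_s\|_F^2=mM$ proves (3). □

Let $n_l$ be the contribution of row $l$ of $F$ and $G$ to (3), so that $\sum_ln_l=n$. For fixed $l$, write $\varphi_r\triangleq e_l^\top F_r$ and $\gamma_r\triangleq e_l^\top G_r$.

**Lemma 7 (partial sums).** If $1\le t+1\le M/(4n)$, then
$$\max_{|\zeta|=1}\Big\|\sum_{r=0}^t\varphi_r\zeta^r\Big\|\le\rho_l\triangleq\frac1\pi\log(1+n_l)+15.$$

*Proof: Step 1 (autocorrelation).* Let $c_h=\sum_r\varphi_{r+h}\varphi_r^\top$ and $R=\lfloor M/2\rfloor$. For $0\le h\le t$, identity (2) at time $R$ gives
$$c_h-P_{\mathbb Z,ll}(h,0)=\sum_{r>R}\varphi_{r+h}\varphi_r^\top+\sum_{r\le R}\gamma_{r+h}\gamma_r^\top-Q_{ll}(R+h,R).$$
Here $R+1\ge M/2$ and $M-R-h\ge M/4$. By (3) and Lemma 5, the three terms have moduli at most $2n/M$, $4n/M$ and $4n/M$. The left side is even in $h$.

Put $\varphi(z)=\sum_r\varphi_rz^r$, and let $\int$ denote the mean over the unit circle. Since $P_{\mathbb Z}\preceq I$, every complex polynomial $\kappa$ of degree at most $t$ satisfies
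$$\int\|\varphi\|^2|\kappa|^2\le\sum_j|\kappa_j|^2+\frac{10n}M\Big(\sum_j|\kappa_j|\Big)^2.\tag{4}$$

*Step 2 (a smoothed Landau kernel).* Let $b_j=4^{-j}\binom{2j}j$ be the coefficients of $(1-z)^{-1/2}$, with $b_j=0$ for $j<0$. They decrease for $j\ge0$, and they satisfy $b_j^2\le1/(\pi j)$ for $j\ge1$ and $\sum_{j<L}b_j\le2\sqrt L$. Set
$$w=\Big\lceil\frac{t+1}{4(1+n_l)}\Big\rceil,\qquad\kappa_j=\frac1w\sum_{a=0}^{w-1}b_{j-a}\quad(0\le j\le t).$$
Then $\sum_j\kappa_j\le2\sqrt{t+1}$, so the last term of (4) is at most $10$. Use $\kappa_j^2\le4/w$ for $j<2w$, and $\kappa_j^2\le1/(\pi(j-w+1))$ otherwise. This gives
$$\sum_j\kappa_j^2\le8+\frac1\pi\log\frac{t+1}w\le\frac1\pi\log(1+n_l)+9.$$
Up to degree $t$, the coefficients $a_j$ of $\kappa(z)^2$ are those of $w^{-2}(1+\dots+z^{w-1})^2/(1-z)$. They lie in $[0,1]$ and equal one for $j\ge2w-2$.

*Step 3 (conclusion).* Up to the factor $\zeta^t$, the vector $\sum_{r\le t}a_{t-r}\varphi_r\zeta^r$ is the coefficient of $z^t$ in $\varphi(z)\kappa(\bar\zeta z)^2$. By (4), its norm is at most
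$$\int\tfrac12\big(1+\|\varphi(z)\|^2\big)|\kappa(\bar\zeta z)|^2\le\sum_j\kappa_j^2+5.$$
Replacing $a_{t-r}$ by one affects at most $2w-2\le(t+1)/(2(1+n_l))$ terms, all with $r\ge(t+1)/2$. Over these terms, $\sum\|\varphi_r\|^2\le2n_l/(t+1)$. By Cauchy–Schwarz, the change has norm at most one. □

### C. A Bound Independent of the Horizon

**Theorem 8 (upper bound).** Under Assumption 1, with $\nu=n$ if $C=0$ and $\nu=2n$ otherwise,
$$\Lambda\le\mu\le q\sqrt{\nu n}\,\Big(\frac2\pi\log\Big(1+\frac nq\Big)+39\Big).$$

*Proof:* By concavity of the logarithm and $\sum_ln_l=n$, it suffices to show for all $i,l,t$ that
$$\sum_s|\Pi_{il}(s,t)|\le\sqrt{\nu n}\,\Big(\frac2\pi\log(1+n_l)+39\Big).\tag{5}$$
The argument uses only (P1) and (P2), which are invariant under time reversal. Reversal replaces $P(s,t)$ by $P(M-1-s,M-1-t)$, exchanges $F_s$ with $G_{M-s}$, and preserves $n_l$. We may therefore assume $L_t=t+1$.

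If $t+1>M/(4n)$, then (1) bounds the whole sum by $6n+2$, and (5) holds. Otherwise, (1) bounds the part $s\le t$ by $7n$. It remains to treat $p_h=P_{il}(t+h,t)$ for $1\le h\le L\triangleq M-1-t$.

Column $(t,l)$ of $P$ belongs to $V_{[0,M-1]}$. It is orthogonal to $V_J$ for every $J\subseteq[t+1,M-1]$, because elements of $V_J$ are fixed by $P$ and vanish at time $t$. Its restriction to $J$ thus lies in $T_J\cap V_J^\perp$, which has dimension at most $\nu$. By shift invariance, the Hankel matrix of $p$ has rank at most $\nu$.

Put $f_s=e_i^\top F_s$ and $g_s=e_i^\top G_s$. By (2), $p=p'-p''$, where
$$p'_h=\sum_{r=0}^tf_{r+h}\varphi_r^\top,\qquad p''_h=\sum_{r=0}^tg_{r+h}\gamma_r^\top.$$
For $h\ge R$, the number $p'_h$ involves only $f_s$ with $s\ge R$. Parseval's identity and Lemma 7 give $\sum_{h\ge R}(p'_h)^2\le\rho_l^2\sum_{s\ge R}\|f_s\|^2$. Summing over $R\ge1$ and using (3),
$$\sum_hh\,(p'_h)^2\le\rho_l^2\,n.$$
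For $r\le t$ we have $L+1-h\le M-(r+h)$. Minkowski's inequality and (3) give
$$\Big(\sum_{h=1}^L(L+1-h)(p''_h)^2\Big)^{1/2}\le\sqrt n\sum_{r\le t}\|\gamma_r\|\le\sqrt n\,\sqrt{\frac{(t+1)n}{M-t}}\le\sqrt n.$$
Lemma 4 now yields $\sum_h|p_h|\le2\sqrt{\nu n}\,(\rho_l+1)$. Adding $7n$ proves (5). □

**Remark 9.** Constrained states must appear in the cost. Take $x_{k+1}=x_k+u_k+d_k$ with $|x|,|u|,|d|\le1$. The minimum-norm gains $K_s=-1/M$ tighten the state constraint by $(M+1)/2$, whereas one-step cancellation has $\tau=1$.

## IV. Lower Bound for the Robust Case

The construction combines two effects. A comb of poles makes an all-pass step response overshoot logarithmically, as Landau's extremal functions do [9]. Successively slower poles, as in [5], then reproduce this overshoot almost $n$ times with alternating signs.

### A. Building Blocks

An *all-pass* is a stable real rational function $\beta(\lambda)$ with modulus one on the imaginary axis and $\beta(\infty)=1$. Its continuous-time step response is denoted $S_\beta$.

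**Lemma 10 (overshoot).** For $k\ge8$ there is an all-pass $\beta_k$ of order $2k$ with $\beta_k(0)=1$ and
$$g_k\triangleq\sup_{\vartheta>0}S_{\beta_k}(\vartheta)\ge\frac1\pi(\log k-2\log\log k-12).$$

*Proof:* Let $\sigma=\log k\ge2$, $\Omega=k/\sigma$, $\omega_j=j-\frac14$, and
$$\beta_k(\lambda)=\prod_{j=1}^k\frac{(\lambda-\sigma)^2+\omega_j^2}{(\lambda+\sigma)^2+\omega_j^2}.$$
Then $\beta_k(\mathrm i\omega)=e^{-\mathrm i\psi(\omega)}$ with $\psi=2\pi\,p_\sigma*N$, where
$$p_\sigma(x)=\frac{\sigma}{\pi(\sigma^2+x^2)},\qquad N(x)=\frac12\sum_j\big(\operatorname{sgn}(x-\omega_j)+\operatorname{sgn}(x+\omega_j)\big).$$
Almost everywhere, $N=N_1-\frac14\operatorname{sgn}+N_2$. Here $N_1(x)$ is $x$ clipped at $\pm(k+\frac14)$. The function $N_2$ is odd, equals $\frac12-\operatorname{frac}(x+\frac14)$ on $(0,k+\frac14)$, and vanishes beyond. The three convolutions are odd. For $0\le\omega\le\Omega\le k/2$ they behave as follows.

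- The derivative of $p_\sigma*N_1$ lies in $[1-4\sigma/(\pi k),\,1]$. Hence $|2\pi(p_\sigma*N_1)(\omega)-2\pi\omega|\le8\sigma\omega/k$.
- The sign term contributes $-\arctan(\omega/\sigma)$ to $\psi$.
- We have $|N_2|\le\frac12$, $|\int_0^xN_2|\le\frac18$ and $\|p_\sigma'\|_{L^1}=2/(\pi\sigma)$. Hence $2\pi|(p_\sigma*N_2)(\omega)|\le\frac2\sigma\min\{\omega,1\}$.

Consequently $2\pi\omega-\psi(\omega)=\arctan(\omega/\sigma)+\eta(\omega)$, with
$$\int_0^\Omega\frac{|\eta(\omega)|}\omega\,d\omega\le8+\frac2\sigma(1+\log\Omega)\le11.$$
Let $\chi$ be the Fejér probability density, whose Fourier transform is $\max\{1-|\omega|/\Omega,0\}$. Extend $S_{\beta_k}$ by zero to negative times. Since $g_k\ge\beta_k(0)>0$, Fourier inversion gives
$$g_k\ge(S_{\beta_k}*\chi)(2\pi)=\frac12+\frac1\pi\int_0^\Omega\Big(1-\frac\omega\Omega\Big)\frac{\sin(2\pi\omega-\psi(\omega))}\omega\,d\omega.$$
The integral is at least
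$$\int_0^\Omega\frac{1-\omega/\Omega}{\sqrt{\sigma^2+\omega^2}}\,d\omega-11\ge\log\frac\Omega\sigma-12.\qquad□$$

We also put $\beta_0=1$ and $g_0=1$.

A real rational $m\times m$ matrix $\Psi(z)=\sum_{r\ge0}\Psi_rz^r$ is *inner* if it has no poles in the closed unit disc and is unitary on the unit circle. Convolution with $\Psi$ is then an isometry $\mathcal T$ of $\ell^2(\mathbb Z_{\ge0};\mathbb R^m)$. The codimension of its range is the *degree* of $\Psi$. Write $S_\Psi(r)=\Psi_0+\dots+\Psi_r$.

**Lemma 11 (slow factors).** Let $\Psi$ be inner, $\beta$ an all-pass and $v$ a unit vector. For $\varepsilon>0$ let
$$\Psi^\varepsilon(z)=\big(I+(\beta^\varepsilon(z)-1)vv^\top\big)\Psi(z),\qquad\beta^\varepsilon(z)=\beta\Big(\frac2\varepsilon\,\frac{1-z}{1+z}\Big).$$
Then $\Psi^\varepsilon$ is inner, and its degree exceeds that of $\Psi$ by the order of $\beta$. As $\varepsilon\to0$:

(a) $\Psi^\varepsilon_r\to\Psi_r$ for each fixed $r$.

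(b) $S_{\Psi^\varepsilon}(\lfloor\vartheta/\varepsilon\rfloor)\to\big(I+(S_\beta(\vartheta)-1)vv^\top\big)\Psi(1)$ for each $\vartheta>0$.

*Proof:* The function $\beta^\varepsilon$ is a finite Blaschke product whose degree is the order of $\beta$. Codimensions add when isometries are composed, which proves the first claim.

Write $\beta(\lambda)=1+c(\lambda I-H)^{-1}b$ with $H$ Hurwitz. Then $S_\beta(\vartheta)=\beta(0)+cH^{-1}e^{H\vartheta}b$. Expanding $(\beta^\varepsilon(z)-\beta(0))/(1-z)$ shows that the partial sums of $\beta^\varepsilon$ are
$$S^\varepsilon(r)=\beta(0)+cH^{-1}(I+\tfrac\varepsilon2H)^r(I-\tfrac\varepsilon2H)^{-r-1}b.$$
Thus $S^\varepsilon(r)-S_\beta(\varepsilon r)\to0$ uniformly for bounded $\varepsilon r$, where $S_\beta(0)=1$. Moreover,
$$S_{\Psi^\varepsilon}(r)=\sum_{j\le r}\big(I+(S^\varepsilon(r-j)-1)vv^\top\big)\Psi_j.$$
The $\Psi_j$ are absolutely summable, so dominated convergence gives (a) and (b). □

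### B. The Sharp Constant

Let $\Lambda^\star(n,m)$ be the supremum of the loss for the input box, over all $A,B,M$ that satisfy Assumption 1.

**Theorem 12 (lower bound).** Let $k=0$ or $k\ge8$, and suppose that $n'\triangleq n-(2k+1)m+1\ge1$. Then
$$\Lambda^\star(n,m)\ge2\,m\,n'\,g_k.$$
Consequently, for $n\ge2m$, the ratio $\Lambda^\star(n,m)/\big(mn\log(n/m)\big)$ lies between two positive absolute constants. It tends to $2/\pi$ as $n/m\to\infty$, uniformly in $m$.

*Proof:* Fix $0<g<g_k$. For inner $\Psi$, consider the projector $\Pi^\infty=I-\mathcal T\mathcal T^\top$. For $r\ge t$ define
$$Y(r,t)=\sum_{a=0}^tS_\Psi(r-t+a)\Psi_a^\top.$$
Since $\Pi^\infty(s,t)=-\sum_{a=0}^t\Psi_{s-t+a}\Psi_a^\top$ for $s>t$, we have
$$\sum_{s=r+1}^{r'}\Pi^\infty(s,t)=Y(r,t)-Y(r',t),\qquad\lim_{r\to\infty}Y(r,t)=\Psi(1)S_\Psi(t)^\top.\tag{6}$$
Starting from $\Psi=I$, we attach factors by Lemma 11. By part (a), each $\varepsilon$ can be chosen so small that all strict inequalities obtained earlier persist. For $\beta(\lambda)=(\lambda-1)/(\lambda+1)$, the factor has degree one and multiplies $\Psi(1)$ by $I-2vv^\top$. Call it the *reflection along $v$*.

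*Step 1 (one overshoot per input).* For $l=1,\dots,m$, suppose that row $l$ of $\Psi(1)$ is $e_1^\top$. This holds initially for $l=1$. Attach $\beta_k$ with $v=e_l$, which leaves $\Psi(1)$ unchanged. Lemma 11(b) provides a time $t_l$ with
$$S_\Psi(t_l)_{l1}>g.$$
If $l<m$, attach the reflection along $(e_l-e_{l+1})/\sqrt2$, which exchanges rows $l$ and $l+1$ of $\Psi(1)$. At the end, the degree is $n-n'$ and row $m$ of $\Psi(1)$ is $e_1^\top$.

*Step 2 (alternation).* By (6), there is $r_0\ge\max_lt_l$ with $Y_{ml}(r_0,t_l)>g$ for all $l$. For $j=1,\dots,n'$, attach the reflection along $e_m$, which changes the sign of row $m$ of $\Psi(1)$. By (6), we can then choose $r_j>r_{j-1}$ with $(-1)^jY_{ml}(r_j,t_l)>g$ for all $l$. The final $\Psi$ has degree $n$, and (6) gives
$$\sum_{l=1}^m\sum_{s\le r_{n'}}|\Pi^\infty_{ml}(s,t_l)|>2mn'g.\tag{7}$$

*Step 3 (the plant).* The range of $\Pi^\infty$ has dimension $n$ and is invariant under the backward shift. It therefore consists of the sequences $(C_0A_0^sy)_{s\ge0}$, $y\in\mathbb R^n$, for an observable pair $(C_0,A_0)$ with $A_0$ Schur stable. The projector onto their restrictions to $[0,M-1]$ is
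$$\Pi^M(s,t)=C_0A_0^sW_M^{-1}(C_0A_0^t)^\top,\qquad W_M=\sum_{j<M}(C_0A_0^j)^\top C_0A_0^j.$$
It converges entrywise to $\Pi^\infty$. Fix $M>\max\{r_{n'},n\}$ such that (7) holds for $\Pi^M$.

Perturb $A_0$ to make it invertible. Then perturb the rows of $C_0$ to make the $m$ vectors $d_l=-(A_0^\top)^{t_l+1}C_0^\top e_l$ linearly independent. Small perturbations preserve observability and (7). Set $A=(A_0^\top)^{-1}$ and $B=C_0^\top$. As $A^{M-1-s}B=A^{M-1}(C_0A_0^s)^\top$, Assumption 1(a) holds and $\Pi=\Pi^M$.

*Step 4 (the disturbance set).* Let $\mathbb D=\{\sum_l\theta_ld_l:|\theta_l|\le1\}$. A unit pulse in input $l$ at time $t_l$ cancels $d_l$. The $d_l$ are independent, so these pulses extend to a deadbeat policy $K$ with $\tau(K)=1$. On the other hand, $K_s^{\rm ls}d_l=\Pi(s,t_l)e_l$, and (7) gives $\tau(K^{\rm ls})>2mn'g$. Let $g\to g_k$.

*Step 5 (asymptotics).* With $\varrho=n/m$ large and $k=\lfloor\varrho/\log\varrho\rfloor$, Lemma 10 yields
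$$\Lambda^\star(n,m)\ge\frac2\pi\,mn\big(\log\varrho-3\log\log\varrho-O(1)\big).$$
For every $\varrho\ge2$, the choice $k=0$ yields $\Lambda^\star\ge mn$. Theorem 8, with $q=m$ and $\nu=n$, supplies the matching upper bounds. □

**Corollary 13 (minimum-energy control).** Consider a controllable single-input system and a transfer between two states in $M\ge n$ steps. The minimum-energy input has $\ell^1$ norm at most
$$\frac2\pi\,n\log(1+n)+39n$$
times the smallest possible. The same holds for the $\ell^\infty$ norm. In both cases, the best uniform factor is $(\frac2\pi+o(1))\,n\log n$.

*Proof:* If $u$ performs the transfer, the minimum-energy input is $\Pi u$. Since $\Pi$ is symmetric, its induced $\ell^1$ and $\ell^\infty$ norms both equal $\mu$. Apply Theorems 8 and 12. □

**Remark 14.** (a) The set $\mathbb D$ in Step 4 results from lumping the parametric uncertainty $B(\theta)=B+\sum_l\theta_ld_le_1^\top$, $\theta\in[-1,1]^m$, without additive noise. (b) By continuity, the lower bound persists if a sufficiently large box constraint on the states is added. (c) The examples use widely separated time scales, and no bound on their horizon $M$ is claimed.

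### C. Other Selection Rules

A different cost function can improve on least squares even without knowledge of $\mathbb D$. The following statement applies the classical Kadets–Snobar bound [11], with the weights of Kiefer and Wolfowitz [12], and a standard Sidon set example.

**Proposition 15 (policies independent of $\mathbb D$).** Consider the input box with $m=1$, under Assumption 1.

(a) There is a deadbeat policy $K^\circ$ with $\tau(K^\circ)\le\sqrt n\,\tau(K)$ for all $\mathbb D$ and all deadbeat policies $K$.

(b) For every even $n$ there are $A,B,M$ for which no policy has this property with a factor below $\sqrt{n/8}$.

*Proof:* Put $a_s=A^{M-1-s}B$. Deadbeat policies are the solutions of $\sum_sa_sK_s=-A^M$.

(a) Let the probability vector $w$ maximize the determinant of $W=\sum_sw_sa_sa_s^\top$. First-order optimality gives $a_t^\top W^{-1}a_t\le n$ for all $t$. Set
$$K_s^\circ=-w_sa_s^\top W^{-1}A^M=\sum_tw_s(a_s^\top W^{-1}a_t)K_t.$$
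By Cauchy–Schwarz, $\sum_sw_s|a_s^\top W^{-1}a_t|\le\sqrt n$. Conclude as in Lemma 3.

(b) Identify $\mathbb R^n$ with $\mathbb C^r$, where $r=n/2$. Take $M=2^{r+2}$, $A=\operatorname{diag}(e^{2\pi\mathrm i2^j/M})_{j=1}^r$ and $B=(1,\dots,1)^\top$. This real pair is controllable, and $A^M=I$. The trace of the deadbeat equation gives $\sum_s\|K_s\|\ge n/\sqrt r=\sqrt{2n}$.

The sums $2^i+2^j$, $i\le j$, are distinct and nonzero modulo $M$. For a real row vector $y$, the means over $t$ of $(ya_t)^2$ and $(ya_t)^4$ are therefore $\|y\|^2/2$ and at most $2\|y\|^4$. By Hölder's inequality, the mean of $|ya_t|$ is at least $\|y\|/4$. So some $t$ has $\sum_s|K_sa_t|\ge\sqrt{n/8}$. For $\mathbb D=[-a_t,a_t]$, a single pulse at time $t$ achieves $\tau=1$. □

## V. The LPV Case

Let $(A_k,B_k)_{k\in\mathbb Z}$ be the matrices along a known nominal parameter sequence. Consider the input box and one symmetric set $\mathbb D$ for all steps. Assume that the controllability matrix of every window $J_k=[k,k+M-1]$ has rank $n$.

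We impose the deadbeat equation of [1] on each window. A disturbance $d$ that enters $x_k$ is then cancelled by inputs $K_{s,k}d$, $s\in J_k$. The policy $K^{\rm ls}$ uses the minimum-norm solution in each window, and the tightening is
$$\tau(K)=\sup_{t,i}\sum_{k=t-M+1}^t|e_i^\top K_{t,k}|_{\mathbb D}.$$

**Theorem 16 (upper bound for the LPV Case).** In this setting, every deadbeat policy $K$ satisfies
$$\tau(K^{\rm ls})\le\sqrt{2mM}\,\big(1+2\sqrt n\,\lceil\log_2M\rceil\big)\,\tau(K).$$

*Proof:* Let $P_J$ project onto the inputs on $J$ that steer zero to zero, and let $\Pi_J=I-P_J$ on $J$. Fix $t,i$. For $J\ni t$, let $v_J$ be column $(t,i)$ of $\Pi_J$, extended by zero. Let $\phi_J$ be the sum of the diagonal entries of $\Pi_J$ at times $\le t$. Abbreviate $v_k=v_{J_k}$ and $\phi_k=\phi_{J_k}$. As in Lemma 3,
$$\sum_k|e_i^\top K^{\rm ls}_{t,k}|_{\mathbb D}\le\tau(K)\sum_{s,l}\max_k|v_k(s,l)|.\tag{8}$$
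If $t\in J\subseteq J'$, then $P_{J'}-P_J$ is a projector. Hence the diagonal entries of $\Pi_{J'}$ on $J$ are at most those of $\Pi_J$, and
$$\|v_J-v_{J'}\|^2=\|v_J\|^2-\|v_{J'}\|^2.$$

Let $k<k'$ index windows that contain $t$, and put $J=J_k\cup J_{k'}$. The intervals $J_k$ and $J$ agree at times $\le t$, so
$$\alpha\triangleq\|v_k\|^2-\|v_J\|^2\le\phi_k-\phi_J.$$
The intervals $J_{k'}$ and $J$ agree at times $>t$, and both projectors have trace $n$. So $\phi_{k'}\le\phi_J$. With $U_k\triangleq4\phi_k-2\|v_k\|^2\in[0,4n]$, it follows that
$$\|v_k-v_{k'}\|^2\le2\alpha+2\big(\alpha+\|v_{k'}\|^2-\|v_k\|^2\big)\le U_k-U_{k'}.$$
Thus the squared increments along any increasing sequence of indices sum to at most $4n$.

Now use the Rademacher–Menshov dyadic argument. Each of the $M$ vectors $v_k$ is the first one plus at most one increment from each of $\lceil\log_2M\rceil$ dyadic levels. On each level, the entrywise maximum of the absolute increments has Euclidean norm at most $2\sqrt n$. So $\max_k|v_k|$ has norm at most $1+2\sqrt n\lceil\log_2M\rceil$. It has fewer than $2mM$ nonzero entries, and Cauchy–Schwarz in (8) completes the proof. □

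**Theorem 17 (lower bound for the LPV Case).** Let $m=1$, $n\ge2$ and $M=(n-1)L+2$ for an integer $L\ge1$. There are a sequence $(A_k,B_k)$ as above, a set $\mathbb D$ and a deadbeat policy $K$ such that
$$\tau(K)=1,\qquad\tau(K^{\rm ls})\ge\tfrac13\sqrt{(n-1)(M-2)}.$$

*Proof:* Let $r=n-1$, and index the unit vectors by $0,\dots,r$. Split each of $[-rL,-1]$ and $[1,rL]$ into $r$ blocks of length $L$, numbered from the left. Define
$$c_s=\frac{e_0+e_j}{\sqrt L}\ \text{ on negative block }j,\qquad c_0=e_0,\qquad c_s=e_j\ \text{ on positive block }j.$$
A window that starts in negative block $j$ ends in positive block $j$, and its vectors span $\mathbb R^n$. Extend $c$ in both directions by unit vectors so that every window spans $\mathbb R^n$. This is possible because dropping one vector loses at most one dimension.

Choose invertible $R_k$ with $R_kc_k=e_0$. Set $A_k=R_{k+1}R_k^{-1}$, $B_k=R_{k+1}c_k$ and $\mathbb D=[-e_0,e_0]$. In the coordinates $\xi_k=R_k^{-1}x_k$, the undisturbed dynamics are $\xi_{k+1}=\xi_k+c_ku_k$. The disturbance $e_0$ in $x_k$ becomes $c_k$ and is cancelled by $u_k=-1$. This gives a policy with $\tau=1$.

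The least-squares gains satisfy $K^{\rm ls}_{0,k}e_0=-c_k^\top y$, where $\sum_{s\in J_k}c_sc_s^\top y=e_0$. For $k$ in negative block $j$, these equations give $y_i=0$ for $0<i<j$, $y_i=-y_0$ for $i>j$, and
$$y_0+a(y_0+y_j)=1,\qquad a(y_0+y_j)+by_j=0,$$
with $0<a\le1\le b$. Hence $y_0+y_j=(1+a+a/b)^{-1}\ge\frac13$. Summing $c_k^\top y\ge1/(3\sqrt L)$ over the $rL$ values of $k$ proves the claim. □

## VI. Scalar Example

An arbitrarily small parameter variation already destroys the uniformity of Theorem 8. Consider
$$x_{k+1}=(1+\theta_k)x_k+u_k+d_k,\qquad|\theta_k|\le\varepsilon<1,\qquad\mathbb D=[-1,1],$$
with the input box. The system is controllable in one step along every parameter sequence.

For constant $\theta$, let $r=\min\{1+\theta,(1+\theta)^{-1}\}$. Lemma 3 gives, for every $M$,
$$\Lambda\le\frac{\sum_{s<M}r^s}{\sum_{s<M}r^{2s}}=\frac{1+r}{1+r^M}<2.$$

Now let $M\ge1/\varepsilon$, and define the parameter sequence by
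$$c_s=\max\{1,\sqrt{\varepsilon M}\,(1+\varepsilon)^{-|s|}\},\qquad1+\theta_s=c_{s-1}/c_s.$$
Then $|\theta_s|\le\varepsilon$, and $\xi_s=c_{s-1}x_s$ obeys $\xi_{s+1}=\xi_s+c_su_s$ in the absence of disturbances. Every window satisfies $\sum_{s\in J_k}c_s^2\le M+\varepsilon M(1+1/\varepsilon)\le3M$. Therefore
$$\tau(K^{\rm ls})\ge\sum_{k=1-M}^0\frac{c_0\,c_{k-1}}{\sum_{s\in J_k}c_s^2}\ge\frac{\sqrt{\varepsilon M}}3.$$
One-step cancellation has $\tau\le1+\varepsilon$. For $\varepsilon=0.1$, the ratio exceeds $3$ at $M=10^3$ and $30$ at $M=10^5$.

## VII. Conclusion

This paper has bounded the benefit of optimizing the deadbeat gains of DRMPC under symmetric constraints and disturbances. For time-invariant plants with an input box, the worst-case gain over least squares is asymptotically $\frac2\pi mn\log(n/m)$ for large $n/m$, however long the deadbeat horizon is. For LPV plants it can grow like $\sqrt M$, so lengthening the horizon can make a least-squares design arbitrarily conservative.

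Three questions remain open: whether Theorem 8 is sharp when state constraints are active, how long a horizon is needed to approach the bound of Theorem 12, and whether the logarithm in Theorem 16 can be removed.
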